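# Optimal Polynomial-Time Tracking of Large-Margin Halfspaces under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier deployed on a data stream must follow a target that changes from round to round. Suppose the target is a halfspace with margin $\gamma$, and each round changes the labels of at most a $\Delta$ fraction of the inputs. Exhaustive search then achieves error $\tilde O(\sqrt\Delta/\gamma)$, while the best known polynomial-time guarantee is $\tilde O(\sqrt\Delta/\gamma^{3/2})$. This paper closes the gap in the drifting-concept model of Helmbold and Long. Our algorithm, SW-Chow, runs in polynomial time, outputs a halfspace, and has error $\tilde O(\sqrt\Delta/\gamma)$ under every input distribution and in every dimension. The same guarantee holds when the input distribution also drifts, provided current unlabeled inputs are available. SW-Chow estimates the correlation between label and input with a different memory length in each direction, and a Lyapunov argument shows that the noise caused by short memories does not accumulate. A lower bound matches the rate up to logarithmic factors.

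## 1 Introduction

Concept drift is a change over time in the rule that assigns labels to inputs. It forces a learner to decide how much of its history to trust: old examples are plentiful but may be mislabeled, and recent examples are accurate but few. Helmbold and Long [12, 13] formalized this trade-off. In their model, inputs come from an arbitrary fixed distribution, and consecutive targets disagree with probability at most $\Delta$. The optimal error in terms of VC dimension is known [15], but the algorithms that attain it are inefficient in general.

Large-margin halfspaces are a basic test of whether this inefficiency is necessary, since the Perceptron learns them efficiently when nothing drifts. Ma, Cao, Diakonikolas and Diakonikolas [16] recently gave the best efficient guarantee under drift. It exceeds the statistical rate by a factor of $\gamma^{-1/2}$.

| Method | Error, up to logarithms | Polynomial time |
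|---|---|---|
| Fewest disagreements on a window [13, 16] | $\sqrt\Delta/\gamma$ | Not known |
| Consistent fit on a short window [13], as evaluated in [16] | $\sqrt\Delta/\gamma^{2}$ | Yes |
| Restarted Perceptron [16] | $\sqrt\Delta/\gamma^{3/2}$ | Yes |
| **SW-Chow** | $\sqrt\Delta/\gamma$ | Yes |

Three difficulties stand in the way. (1) **Expensive stale labels:** About an $L\Delta$ fraction of a window of length $L$ is mislabeled, and each such example can cost $1/\gamma$ in hinge loss. Balancing $L\Delta/\gamma$ against the estimation error $1/(\gamma^2L)$ gives the exponent $3/2$. (2) **Uncontrolled parameters:** Without distributional assumptions, two nearly identical concepts can have distant weight vectors, so bounds based on the movement of the weights do not apply. (3) **Noisy short windows:** A window that is nearly free of stale labels is shorter, by a factor of $1/\gamma$, than the sample size needed for the target error.

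Our contributions are as follows.

**Optimal Efficient Tracking:** We achieve the statistical rate in polynomial time, up to logarithmic factors. Error $\epsilon$ can therefore be maintained under drift $\tilde\Omega(\epsilon^2\gamma^2)$, where the previous guarantee was $\tilde\Omega(\epsilon^2\gamma^3)$.

**Direction-Dependent Memory:** SW-Chow (spectral-window Chow tracking) uses short windows in directions where its residuals have large variance, and long windows elsewhere. The total bias from stale labels is then $\tilde O(\sqrt\Delta)$.

**Lyapunov Analysis:** The sampling noise of this estimator can be large in norm. We show that it is equivalent to a small change of the predictions on inputs where the learner is uncertain. A margin-weighted error consequently contracts until it reaches $\tilde O(\sqrt\Delta)$.

## 2 Related Work

**Learning under Concept Drift:** Helmbold and Long [12, 13] studied drifting targets under a fixed input distribution, and Bartlett [3] allowed the joint distribution to drift. Long [15] obtained the optimal realizable rate $\sqrt{d\Delta}$ for VC dimension $d$. For halfspaces under the uniform distribution on the sphere, Crammer et al. [6] gave an efficient algorithm with error $\tilde O((d\Delta)^{1/4})$. Hanneke, Kanade and Yang [11] improved this to $\tilde O(\sqrt{d\Delta})$.

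The closest work is [16]. Its realizable bound needs only a margin, and it allows the inputs to drift without additional unlabeled data. To our knowledge, it was also the best efficient margin bound for a fixed input distribution. Under random label noise, [16] gives evidence of a gap between efficient and inefficient learners. We show that for noise-free drifting concepts with a margin, any such gap is at most polylogarithmic.

**Chow Parameters and Robust Estimation:** A halfspace is determined by its correlations with the input coordinates, called its Chow parameters [5]. Fitting a clipped linear function to given correlations is a technique of [18, 7], and we implement it with the matching loss of [1]. Robust estimation of Chow parameters by spectral filtering appears in [8], and soft outlier removal by convex programming in [2]. Our telescoping sum over doubling sample sizes resembles multilevel Monte Carlo [10]. Direction-dependent forgetting is classical in system identification [14]. The new ingredients here are the rule that assigns windows to directions and the invariant that absorbs the resulting noise.

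## 3 Preliminary and Problem Formulation

**Drift Model:** Independent examples $(x_t,y_t)\sim D_t$ arrive one per round, with $x_t$ in the unit ball of $\mathbb R^d$ and $y_t\in\{\pm1\}$. Fix a round $T$, and let $P$ be the input marginal of $D_T$. The learner chooses a vector $v$ before seeing example $T$. Its error is $\Pr_{D_T}[\operatorname{sign}\langle v,x\rangle\ne y]$, with $\operatorname{sign}0=1$.

We assume $0<\gamma\le 1/2$ and $0<\Delta\le\gamma^2$, since the target bound is trivial for larger $\Delta$. The failure probability is $\delta\le1/2$. The letter $C$ denotes absolute constants.

**Predictors and Residuals:** The current target is $f(x)=\operatorname{sign}\langle w,x\rangle$, where $\|w\|=1$. Let $h_v(x)$ be $\langle v,x\rangle$ clipped to $[-1,1]$. The residual $r_v=f-h_v$ satisfies $|r_v|=1-fh_v$ and $r_v=f|r_v|$.

**Chow Vectors:** The learner keeps a pool $U$ of $n$ unlabeled inputs, in which repeated points count as distinct. Write $\mathbb E_U$ for the pool average. For a function $h$ on the pool, define
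$$\chi(h)=\mathbb E_U[h\,x],\qquad S(h)=\mathbb E_U[(1-|h|)\,xx^\top].$$
The first is the Chow vector of $h$. For $|h|\le1$, the second is a covariance weighted by the uncertainty of $h$. Neither requires labels.

**State and Lyapunov Function:** The state is a vector $c\in\mathbb R^d$ together with a tolerance $\tau>0$. It determines the convex set
$$H(c,\tau)=\{h:U\to[-1,1]\;:\;\|\chi(h)-c\|\le\tfrac54\tau\}.$$
Our Lyapunov function is the margin-weighted error
$$V(h)=\mathbb E_U\big[(1-fh)\,|\langle w,x\rangle|\big]=\langle w,\chi(f)-\chi(h)\rangle.\tag{1}$$
A state is *admissible* if there is a witness $h^\circ:U\to[-1,1]$ with
$$fh^\circ\ge0\ \text{ pointwise},\qquad \|\chi(h^\circ)-c\|\le\tau,\qquad V(h^\circ)\le9\tau.\tag{2}$$
The algorithm knows neither the witness nor $V$.

**Proposed Algorithm:** For sufficiently large constants $C_0$ and $C_1$, set
$$\ell=\Big\lceil C_0\ln\frac1{\Delta\delta}\Big\rceil,\quad K=\Big\lceil\log_2\frac1\gamma\Big\rceil,\quad \alpha=\frac1{320K},\quad \zeta=\gamma\sqrt\Delta,\quad n=\Big\lceil\frac{C_1\ell}{\gamma^4\Delta}\Big\rceil.$$
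Each level $k=0,\dots,K$ has a batch size, a staleness budget and a variance threshold:
$$L_k=2^k\lceil\Delta^{-1/2}\rceil,\qquad \eta_k=8\ell L_k\Delta,\qquad \lambda_k=\frac{\ell}{\alpha^2L_k}.$$
Note that $1/\zeta\le L_K\le4/\zeta$. The product $\lambda_k\eta_k$ is the same at every level. Put
$$\rho=\sqrt{\lambda_k\eta_k}=\frac{\ell\sqrt{8\Delta}}{\alpha}\ge900\,\ell\sqrt\Delta,\qquad \tau_*=200K\rho,\qquad m=4\ell L_K.$$

SW-Chow uses the last $m$ labeled examples and works in stages. Each stage decodes the state into a predictor, estimates $\chi(f)$ from that predictor's residuals, and moves $c$ halfway toward the estimate. Appendix A gives the four steps of a stage.

## 4 Main Results

### 4.1 Axioms

**Axiom 1 (Bounded Drift)** The total variation distance between $D_t$ and $D_{t+1}$ is at most $\Delta$ for $T-m\le t<T$, where $T>m$.

**Axiom 2 (Current Margin)** Under $D_T$, we have $y=f(x)$ almost surely and $P(|\langle w,x\rangle|<\gamma)\le\sqrt\Delta/\gamma$.

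This is weaker than the usual hard margin. It also concerns only round $T$, so earlier labels need not come from halfspaces.

**Axiom 3 (Unlabeled Inputs)** The pool points are independent of one another and of the last $m$ labeled examples. Each has a law within total variation distance $\zeta/8$ of $P$.

In the Helmbold–Long model this axiom holds automatically, because older inputs can serve as the pool.

### 4.2 Evolution of the Lyapunov Function

**Lemma 1 (Accuracy of the Pool)** With probability at least $1-Ce^{-\ell}$, the pool is *regular*, meaning that:

(i) At most a $2\sqrt\Delta/\gamma$ fraction of its points satisfy $|\langle w,x\rangle|<\gamma$.

(ii) For every $\|v\|\le96/\gamma$, the pool averages of $|r_v|$, $r_vx$ and $|r_v|xx^\top$ are within $\zeta$ of their expectations under $P$. The distances are absolute value, Euclidean norm and operator norm, respectively.

**Lemma 2 (Decoding an Admissible State)** Suppose the pool is regular, $(c,\tau)$ is admissible, and $2\sqrt\Delta\le\tau\le1$. Then $V(h)\le\frac{45}4\tau$ for every $h\in H(c,\tau)$. The vector $v$ from Step 1 satisfies
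$$h_v\in H(c,\tau),\qquad \mathbb E_P|r_v|\le15\tau/\gamma.$$

It therefore suffices to reach an admissible state with $\tau=\tilde O(\sqrt\Delta)$. The next lemma is the main step.

**Lemma 3 (Structure of the Estimation Error)** Suppose in addition that $\tau\ge\tau_*$. With probability at least $1-CKne^{-\ell}$ over the batches of the stage, Steps 2 and 3 succeed in polynomial time. On the same event, there are $\bar h\in H(c,\tau)$, $p:U\to\mathbb R$ and $\varepsilon\in\mathbb R^d$ such that the estimate in Step 4 satisfies
$$\hat\chi=\chi(f)+\chi(p)+\varepsilon,\qquad |p|\le\tfrac15(1-|\bar h|)\ \text{ pointwise},\qquad \|\varepsilon\|\le\tau/4.\tag{3}$$

Stale mass $\eta$ can move a mean by at most $\sqrt{\lambda\eta}$ in a direction with second moment $\lambda$. Giving that direction a window of length about $1/\lambda$ makes this bias about $\sqrt\Delta$, whatever $\lambda$ is. The price is the sampling noise $\chi(p)$, whose norm may far exceed $\tau$. Lemma 3 bounds $p$ pointwise instead.

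**Lemma 4 (Contraction)** If $(c,\tau)$ is admissible and (3) holds with $\bar h\in H(c,\tau)$, then $\big(\tfrac12(c+\hat\chi),\tfrac34\tau\big)$ is admissible.

**Remark 1 (On the Half Step)** Moving only halfway keeps some uncertainty, which leaves room for $p$. It also produces a witness that never has the wrong sign. This sign condition is what makes Step 2 feasible in the following stage.

### 4.3 Tracking Error under Bounded Concept Drift

**Theorem 1 (Efficient Tracking)** Under Axioms 1–3, SW-Chow runs in time polynomial in $d$, $1/\Delta$ and $\ln(1/\delta)$. With probability at least $1-\delta$, it returns a halfspace whose error under $D_T$ is at most
$$C\,\frac{\sqrt\Delta}{\gamma}\,\ln^2\frac1\gamma\,\ln\frac1{\Delta\delta}.$$

The error bound and the sample sizes do not depend on the dimension.

**Corollary 1 (The Helmbold–Long Model)** Let the inputs be i.i.d. from an arbitrary unknown distribution $P$. Let the targets $f_t$ be halfspaces with margin $\gamma$ that satisfy $P(f_t\ne f_{t+1})\le\Delta$. Using only the stream, SW-Chow errs at every round $T>m+n$ with probability
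$$O\Big(\frac{\sqrt\Delta}{\gamma}\ln^2\frac1\gamma\,\ln\frac1\Delta\Big).$$

### 4.4 Optimality of the Rate

**Theorem 2 (Lower Bound)** Suppose $\gamma\log_2(1/\Delta)\le1/3$. There is an input distribution $P$, in sufficiently high dimension, with the following property. For every learner and every round $T$, some target sequence as in Corollary 1 forces a mistake at round $T$ with probability at least
$$\frac{\sqrt\Delta}{56\,\gamma\log_2(1/\Delta)}.$$

This holds even for learners that know $P$ and have unlimited computation. The proof combines the classical lower-bound argument for drift [13] with the known fact that thresholds embed with inverse-logarithmic margin [9]. We include it to confirm that the fixed input distribution and the hard margin do not lower the rate. All proofs are in Appendix B.

## 5 Conclusion

Drifting large-margin halfspaces can be tracked in polynomial time at the statistically optimal rate, up to logarithmic factors, under any fixed input distribution. Assigning a window to each direction removes the factor $\gamma^{-1/2}$ from the earlier bound, and unlabeled inputs let the learner absorb the added noise. Appendix C describes the cases that remain open.

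## References

1. P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.
2. P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
3. P. Bartlett. Learning with a slowly changing distribution. *COLT*, 1992.
4. P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
5. C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
6. K. Crammer, Y. Mansour, E. Even-Dar, J. Wortman Vaughan. Regret minimization with concept drift. *COLT*, 2010.
7. A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *JACM*, 2014.
8. I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
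9. J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.
10. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
11. S. Hanneke, V. Kanade, L. Yang. Learning with a drifting target concept. *ALT*, 2015.
12. D. Helmbold, P. Long. Tracking drifting concepts using random examples. *COLT*, 1991.
13. D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.
14. R. Kulhavý. Restricted exponential forgetting in real-time identification. *Automatica*, 1987.
15. P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.
16. M. Ma, G. Cao, J. Diakonikolas, I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.
17. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
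18. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
19. J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

# Appendices

## A Proposed Algorithm

**Batches.** Going backward from round $T-1$, form $2\ell$ disjoint batches of size $L_0$, then $2\ell$ batches of size $L_1$, and so on through level $K$. Every level-$k$ example is at most $4\ell L_k$ rounds old. Each stage receives two unused batches per level, called its first and second batch.

**Initialization.** Set $c=0$ and $\tau=1$. Let $\Phi(s)=(1+s^2)/2$ for $|s|\le1$, and $\Phi(s)=|s|$ otherwise.

**Step 1 (Decode).** Find $v$ that minimizes
$$G(v)=\mathbb E_U\,\Phi(\langle v,x\rangle)-\langle c,v\rangle+\tfrac98\tau\|v\|$$
over $\|v\|\le96/\gamma$, to additive accuracy $\tau^2/128$. If $\tau<\tau_*$, return $v$. Otherwise, convert each example $(x,y)$ of the stage into the residual vector $z=(y-h_v(x))x$, which has norm at most $2$.

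**Step 2 (Assign windows to directions).** For $k=0,\dots,K-1$, let $\hat\Sigma_k$ be the average of $zz^\top$ over the first batch of level $k$. Find $h^{(k)}\in H(c,\tau)$ and $N_k\succeq0$, with $\operatorname{tr}N_k\le4\eta_k$, such that
$$\hat\Sigma_k+\lambda_kI\preceq M_k:=16\,S(h^{(k)})+N_k+3\lambda_kI.$$
Set $A_k=3\lambda_kM_k^{-1}$.

**Step 3 (Filter).** For $k=0,\dots,K$, let $z_1,\dots,z_{L_k}$ be the second batch of level $k$. Find weights $\omega_i\in[0,1]$, with $\sum_i(1-\omega_i)\le\eta_kL_k$, such that
$$\frac1{L_k}\sum_i\omega_iz_iz_i^\top\preceq4M_j\quad\text{for } j\in\{k-1,k\}\cap\{0,\dots,K-1\}.$$
Set $\hat g_k=L_k^{-1}\sum_i\omega_iz_i$.

**Step 4 (Update).** Form
$$\hat\chi=\chi(h_v)+\hat g_0+\sum_{k=0}^{K-1}A_k(\hat g_{k+1}-\hat g_k).$$
Set $c\leftarrow(c+\hat\chi)/2$ and $\tau\leftarrow3\tau/4$, and go to Step 1.

Steps 1–3 use projected subgradient descent with a polynomial iteration budget. If Step 2 or Step 3 finds no feasible point, the algorithm returns $0$. Running time counts arithmetic operations.

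## B Proofs

### B.1 Concentration Inequalities

**Fact 1** (a consequence of [17, Theorem 3.4]). Let $X_1,\dots,X_L$ be i.i.d. Euclidean vectors with $\|X_1\|\le R$ and $\mathbb E\|X_1\|^2\le\sigma^2$. With probability at least $1-2e^{-\ell}$,
$$\Big\|\frac1L\sum_iX_i-\mathbb EX_1\Big\|\le\sigma\sqrt{\frac{2\ell}L}+\frac{4R\ell}{3L}.$$

**Fact 2.** Let $Z_1,\dots,Z_L$ be i.i.d. with $\|Z_1\|\le2$. Write $\Sigma=\mathbb EZ_1Z_1^\top$ and $\bar\Sigma=L^{-1}\sum_iZ_iZ_i^\top$. If $\lambda L\ge32$, then with probability at least $1-8(1+4/\lambda)e^{-\lambda L/40}$,
$$\tfrac12(\Sigma+\lambda I)\preceq\bar\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).$$

*Proof.* We use [19, Theorem 7.7.1]. It applies to independent centered symmetric matrices with $\lambda_{\max}(X_i)\le R$ and $\sum_i\mathbb EX_i^2\preceq W$. For $t\ge\|W\|^{1/2}+R/3$, it gives
$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(\frac{-t^2/2}{\|W\|+Rt/3}\Big).$$
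Let $Y_i=(\Sigma+\lambda I)^{-1/2}Z_i$, $X_i=\pm(Y_iY_i^\top-\mathbb EY_iY_i^\top)/L$ and $R=4/(\lambda L)$. The matrix $\mathbb EY_1Y_1^\top$ has norm at most $1$ and trace at most $4/\lambda$. Raise its top eigenvalue to $1$ and multiply by $R$ to obtain a valid $W$. Now take $t=1/2$ for each sign. ∎

### B.2 Proof for Lemma 1

The three deviations in (ii) are suprema of empirical deviations of the functions
$$x\mapsto|r_v(x)|\,\langle a,f(x)x\rangle^j,\qquad \|v\|\le96/\gamma,\quad\|a\|\le1,\quad j\in\{0,1,2\}.$$
These functions take values in $[-2,2]$. Replacing $P$ by the law of a pool point therefore changes their expectations by at most $\zeta/2$.

The first factor is a bounded $1$-Lipschitz function of $\langle v,f(x)x\rangle$. The second is a bounded $2$-Lipschitz function of $\langle a,f(x)x\rangle$. Linear functions of norm at most $R$ have Rademacher complexity at most $R/\sqrt n$. By the contraction inequality [4] and the identity $4st=(s+t)^2-(s-t)^2$, the products have Rademacher complexity at most $C/(\gamma\sqrt n)$.

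Symmetrization and McDiarmid's inequality now bound all sampling deviations by $C/(\gamma\sqrt n)+C\sqrt{\ell/n}$, except with probability $Ce^{-\ell}$. This is at most $\zeta/2$ for large $C_1$, which proves (ii).

By Hoeffding's inequality and Axioms 2–3, the fraction in (i) is at most $\sqrt\Delta/\gamma+\zeta/8+\zeta/2\le2\sqrt\Delta/\gamma$, except with probability $e^{-\ell}$. ∎

### B.3 Proof for Lemma 2

For $h\in H(c,\tau)$, equations (1) and (2) give
$$V(h)\le V(h^\circ)+\|\chi(h^\circ)-\chi(h)\|\le\big(9+1+\tfrac54\big)\tau=\tfrac{45}4\tau.\tag{4}$$

We have $|s|\le\Phi(s)\le|s|+\frac12\mathbf 1\{|s|<1\}$. The lower bound implies, for every $v'$,
$$G(v')\ge\langle v',\chi(h^\circ)-c\rangle+\tfrac98\tau\|v'\|\ge\tfrac18\tau\|v'\|.$$
At most a $\tau/\gamma$ fraction of the pool has margin below $\gamma$. The upper bound on $\Phi$ therefore implies
$$G(w/\gamma)\le\frac{\langle w,\chi(f)-c\rangle}\gamma+\frac{\tau}{2\gamma}+\frac{9\tau}{8\gamma}\le\frac{12\tau}\gamma.$$
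Hence a global minimizer of $G$ lies in the ball of radius $96/\gamma$, and $G(v)$ is within $\tau^2/128$ of the global minimum.

The differentiable part of $G$ has gradient $\chi(h_v)-c$, which is $1$-Lipschitz in $v$. Suppose this gradient had norm greater than $5\tau/4$. A step of length $\tau/8$ against it would lower $G$ by more than
$$\frac\tau8\Big(\frac54\tau-\frac98\tau\Big)-\frac12\Big(\frac\tau8\Big)^2=\frac{\tau^2}{128},$$
a contradiction. Thus $h_v\in H(c,\tau)$.

Splitting the pool by margin gives $\mathbb E_U|r_v|\le V(h_v)/\gamma+2\tau/\gamma\le14\tau/\gamma$. Passing to $P$ adds at most $\zeta\le\tau/\gamma$. ∎

### B.4 Proof for Lemma 3

Condition on the pool and the earlier stages. This fixes $v$ and $r=r_v$, and leaves the batches of the current stage independent.

**Clean and stale examples.** Let $Q_k$ be the measure whose density is the pointwise minimum of the densities of $D_{T-s}$ over $0\le s\le4\ell L_k$, relative to a common dominating measure. Then
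$$D_T\ge Q_0\ge Q_1\ge\dots\ge Q_K.$$
For any numbers $a_s$, we have $a_0-\min_sa_s\le\sum_s(a_s-a_{s+1})_+$. Integrating and using Axiom 1 shows that the mass $|Q_k|$ is at least $1-\eta_k/2$.

A level-$k$ example with law $D_t$ can be generated as follows. With probability $|Q_k|$ it is *clean* and is drawn from the normalization of $Q_k$. Otherwise it is *stale* and is drawn from the normalization of $D_t-Q_k$.

Let $Z=z$ for a clean example and $Z=0$ for a stale one. At level $k$, these vectors are i.i.d. Clean examples have $y=f(x)$, so the mean and second moment of $Z$ are
$$g_k=\int r\,x\,dQ_k,\qquad \Sigma_k=\int r^2xx^\top dQ_k.$$
In particular, $\Sigma_{k+1}\preceq\Sigma_k$.

We require two events for every batch of level $k$.

- It has at most $\eta_kL_k$ stale examples. Since $\eta_kL_k\ge8\ell$, the Chernoff bound gives failure probability at most $e^{-\eta_kL_k/6}\le e^{-\ell}$.
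- The conclusion of Fact 2 holds for its vectors $Z$, with $\lambda=\lambda_k$. Since $\lambda_kL_k\ge40\ell$ and $1/\lambda_k\le4n$, this fails with probability at most $Cne^{-\ell}$.

**Step 2 is feasible.** Let $\tilde h=(h_v+h^\circ)/2$. Then $\|\chi(\tilde h)-c\|\le9\tau/8$. Since $0\le fh^\circ\le1$,
$$1-f\tilde h\ge|r|/2,\qquad 1+f\tilde h\ge1/2\ge|r|/4.$$
Therefore $1-|\tilde h|\ge|r|/4$ on the pool. Using $r^2\le2|r|$ and regularity, we get
$$\Sigma_k\preceq2\,\mathbb E_P[|r|xx^\top]\preceq8S(\tilde h)+2\zeta I.$$

Split $\hat\Sigma_k=\bar\Sigma_k+\tilde N$ into its clean and stale parts. Then $\tilde N\succeq0$ and $\operatorname{tr}\tilde N\le4\eta_k$. Fact 2 and $\lambda_k\ge6\zeta$ give
$$\hat\Sigma_k+\lambda_kI\preceq\tfrac32(\Sigma_k+\lambda_kI)+\tilde N\preceq16S(\tilde h)+\tilde N+2\lambda_kI.$$
So $(\tilde h,\tilde N)$ is feasible. It has slack $\tau/8$ in the Chow constraint and slack $\lambda_k$ in the matrix constraint.

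Now take any solution of Step 2. Fact 2 gives $\Sigma_k+\lambda_kI\preceq2(\hat\Sigma_k+\lambda_kI)\preceq2M_k$. Both $\Sigma_k$ and $\lambda_k$ decrease with $k$, so
$$\Sigma_k+\lambda_kI\preceq2M_j\quad\text{for } j\in\{k-1,k\}\cap\{0,\dots,K-1\}.\tag{5}$$
Also, $M_j\succeq3\lambda_jI$ implies
$$A_jM_jA_j=9\lambda_j^2M_j^{-1}\preceq3\lambda_jI.\tag{6}$$

**Step 3 is feasible.** By Fact 2 and (5), the second batch of level $k$ satisfies
$$\frac1{L_k}\sum_{i\text{ clean}}z_iz_i^\top\preceq3M_j.\tag{7}$$
The indicator of the clean examples is therefore a feasible choice of $\omega$, with matrix slack at least $3\lambda_j$.

**Both steps are efficient.** The quantity $a^\top S(h)a$ is concave in $h$ for every $a$. In each step, the largest violation of the Chow and matrix constraints is thus a convex Lipschitz function of the variables. The remaining constraints define bounded sets with efficient projections. The minimum violation is at most $-\min(\tau/8,\lambda_K)$, so polynomially many subgradient iterations find a feasible point.

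**Bias from drift.** The measure $Q_k-Q_{k+1}$ is nonnegative, is dominated by $Q_k$, and has mass at most $\eta_{k+1}/2=\eta_k$. By Cauchy–Schwarz and (5), for every vector $a$,
$$|\langle a,g_{k+1}-g_k\rangle|\le\sqrt{2\eta_k\,a^\top M_ka}.$$
Take $a=A_ku$ for a unit vector $u$ and apply (6). This gives
$$\|A_k(g_{k+1}-g_k)\|\le\sqrt{6\lambda_k\eta_k}\le3\rho.\tag{8}$$
Regularity and $|Q_0|\ge1-\eta_0/2$ also give
$$\|g_0-\chi(r)\|\le\eta_0+\zeta.\tag{9}$$

**Error from filtering.** Write $\hat g_k=g_k+\xi_k+b_k$, where
$$\xi_k=\frac1{L_k}\sum_iZ_i-g_k,\qquad b_k=\frac1{L_k}\sum_{i\text{ stale}}\omega_iz_i-\frac1{L_k}\sum_{i\text{ clean}}(1-\omega_i)z_i.$$
Each of the two averages in $b_k$ has total weight at most $\eta_k$. Apply Cauchy–Schwarz to each, using the constraint of Step 3 for the first and (7) for the second. This gives $|\langle a,b_k\rangle|\le4\sqrt{\eta_k\,a^\top M_ja}$ for $j$ as in (5). By (6) and $\lambda_j\le2\lambda_k$,
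$$\|A_jb_k\|\le4\sqrt6\,\rho\le10\rho.\tag{10}$$
Since $\|z_i\|\le2$, we also have $\|b_0\|\le4\eta_0$.

**Sampling noise.** The vectors $\xi_k$ contribute the following to $\hat\chi$:
$$\xi_0+\sum_{k<K}A_k(\xi_{k+1}-\xi_k)=\xi_K+\sum_{k<K}\big(16S(h^{(k)})+N_k\big)M_k^{-1}(\xi_k-\xi_{k+1}).\tag{11}$$
Here we used $I-A_k=(M_k-3\lambda_kI)M_k^{-1}$.

Condition on the first batches, and assume that their events hold. This fixes every $M_k$ and $N_k$ and ensures (5), while the second batches remain independent. Fix a matrix $B$ and an index $k'\in\{k,k+1\}$. Put $F=\|BM_k^{-1/2}\|_{\mathrm F}$. For a level-$k'$ vector $Z$,
$$\|BM_k^{-1}Z\|\le\frac{2F}{\sqrt{3\lambda_k}},\qquad \mathbb E\|BM_k^{-1}Z\|^2\le2F^2,$$
where the second bound uses (5). Since $\ell/L_{k'}\le\alpha^2\lambda_k$, Fact 1 gives
$$\|BM_k^{-1}\xi_{k'}\|\le(2\alpha+2\alpha^2)\sqrt{\lambda_k}\,F\le3\alpha\sqrt{\lambda_k}\,F,\tag{12}$$
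except with probability $2e^{-\ell}$. We use (12) in two ways.

First, take $B=N_k$. Since $N_k\preceq M_k$, we have $F^2=\operatorname{tr}(N_kM_k^{-1}N_k)\le\operatorname{tr}N_k\le4\eta_k$. Hence
$$\|N_kM_k^{-1}(\xi_k-\xi_{k+1})\|\le12\alpha\rho\le\rho.\tag{13}$$

Second, take $B=x^\top$ for each pool point $x$, so that $F\le(3\lambda_k)^{-1/2}$. The function $\theta_k(x)=x^\top M_k^{-1}(\xi_k-\xi_{k+1})$ then satisfies $|\theta_k|\le4\alpha$ on the whole pool. Define
$$p=16\sum_{k<K}(1-|h^{(k)}|)\,\theta_k,\qquad \bar h=\frac1K\sum_{k<K}h^{(k)}.$$
The terms of (11) that involve $S(h^{(k)})$ sum exactly to $\chi(p)$. By convexity, $\bar h\in H(c,\tau)$ and
$$|p|\le64\alpha K\,(1-|\bar h|)=\tfrac15(1-|\bar h|).$$

It remains to bound $\xi_K$. Lemma 2 gives $\mathbb E\|Z\|^2\le2\,\mathbb E_P|r|\le30\tau/\gamma$. By Fact 1 and $1/L_K\le\gamma\sqrt\Delta$, except with probability $2e^{-\ell}$,
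$$\|\xi_K\|\le\sqrt{60\,\tau\ell\sqrt\Delta}+2\ell\sqrt\Delta\le\sqrt{\tau\rho}.\tag{14}$$
The last inequality uses $900\,\ell\sqrt\Delta\le\rho\le\tau$.

**Total.** Recall that $\chi(h_v)+\chi(r)=\chi(f)$, and set $\varepsilon=\hat\chi-\chi(f)-\chi(p)$. Combining (8)–(11), (13) and (14),
$$\|\varepsilon\|\le\zeta+5\eta_0+K(3\rho+20\rho+\rho)+\sqrt{\tau\rho}.$$
We have $\zeta+5\eta_0\le81\,\ell\sqrt\Delta\le\rho$. Since $\tau\ge200K\rho$, it follows that
$$\|\varepsilon\|\le25K\rho+\sqrt{\tau\rho}\le\tau/4.$$
A union bound over all the events above gives failure probability at most $CKne^{-\ell}$. ∎

### B.5 Proof for Lemma 4

We check that $h'=(f+\bar h+p)/2$ is a witness for the new state. By (3), $|\bar h+p|\le1$, so $0\le fh'\le1$. Next,
$$\Big\|\chi(h')-\frac{c+\hat\chi}2\Big\|=\frac12\|\chi(\bar h)-c-\varepsilon\|\le\frac12\Big(\frac54+\frac14\Big)\tau=\frac34\tau.$$
Finally, $|p|\le\frac15(1-f\bar h)$ gives $1-fh'\le\frac35(1-f\bar h)$. By (4), which used only admissibility,
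$$V(h')\le\tfrac35V(\bar h)\le\tfrac35\cdot\tfrac{45}4\tau=9\cdot\tfrac34\tau.\qquad∎$$

### B.6 Proof for Theorem 1 and Corollary 1

The initial state $(0,1)$ is admissible with witness $h^\circ=0$. Since $\tau_*\ge\sqrt\Delta$, the algorithm makes at most $1+2\ln(1/\Delta)\le\ell$ updates, so it never runs out of batches. Every tolerance it uses satisfies $\tau\ge\min(1,\frac34\tau_*)\ge2\sqrt\Delta$.

By Lemmas 1, 3 and 4, the pool is regular and every state is admissible, except with probability
$$C\ell Kne^{-\ell}\le C\ell^3\Delta^{-3}e^{-\ell}.$$
Here we used $\Delta\le\gamma^2$. For large $C_0$, this probability is at most $\delta$.

The final stage has $\tau<\tau_*$. Every input misclassified by $v$ has $|r_v|\ge1$, so Lemma 2 bounds the error by
$$15\tau_*/\gamma=O\big(K^2\ell\sqrt\Delta/\gamma\big).$$
Step 1 minimizes a Lipschitz convex function over a ball of polynomial radius to inverse-polynomial accuracy. Steps 2 and 3 are efficient by Lemma 3. This proves Theorem 1.

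For Corollary 1, the total variation distance between $D_t$ and $D_{t+1}$ equals $P(f_t\ne f_{t+1})$. Take the first $n$ inputs of the stream as the pool. For $T>m+n$, they are independent of the last $m$ examples. Apply Theorem 1 with $\delta=\Delta$ and add the failure probability to the error. ∎

### B.7 Proof for Theorem 2

Put
$$\beta=\log_2(1/\Delta)\ge2,\qquad q=\Big\lfloor\frac1{3\gamma^2\beta^2}\Big\rfloor\ge3,\qquad s=\big\lfloor(2q\Delta)^{-1/2}\big\rfloor\ge1.$$
The distribution $P$ has $q$ blocks of $s$ points, and each point has mass $\Delta$. Their total mass is $qs\Delta\le1$. One further point, always labeled $+1$, carries the remaining mass. A concept chooses a threshold in $\{0,\dots,s\}$ for each block and labels the points up to that threshold $+1$.

**Margin.** Let $J=\lceil\log_2s\rceil+1$, so $J\le\beta/2+1\le\beta$. Give each block its own coordinates, one for every dyadic subinterval of $\{1,\dots,2^{J-1}\}$. Represent a point by $J^{-1/2}$ times the indicator of the $J$ intervals that contain it. Represent the extra point by a separate unit coordinate vector.

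In each block, the prefix up to the threshold and its complement are each a disjoint union of at most $J$ dyadic intervals. Give these intervals weights $+1$ and $-1$, respectively, and give the extra coordinate weight $1$. The resulting weight vector has squared norm at most $2qJ+1\le3qJ$. After normalization, it realizes the concept with margin at least $1/(J\sqrt{3q})\ge\gamma$.

**Drift.** Starting $qs$ steps before round 1, visit the blocks cyclically for $s$ steps each. At the start of a visit, toss a fair coin to choose the destination $0$ or $s$. In each step of the visit, move the block's threshold one position toward the destination, unless it is already there. Each step changes the label of mass at most $\Delta$.

**Mistakes.** At round $T$, at least $q-1$ blocks have a constant label, determined by a coin tossed within the last $qs$ steps. Fix such a block. The probability that an example has fallen in it since the toss is at most $qs\cdot s\Delta\le1/2$. If none has, the learner's observations are independent of the coin, and it errs on that block with probability $1/2$.

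The mistake probability, averaged over the coins, is therefore at least
$$\frac{(q-1)s\Delta}4\ge\frac{\sqrt{q\Delta}}{16\sqrt2}\ge\frac{\sqrt\Delta}{56\,\gamma\beta}.$$
Here we used $q-1\ge q/2$, $s\ge\frac12(2q\Delta)^{-1/2}$ and $q\ge1/(6\gamma^2\beta^2)$. Some fixed outcome of the coins attains this bound. ∎

## C Limitations

The result depends on Axiom 3. If the input distribution drifts at the full rate $\Delta$ and no unlabeled data are available, we do not improve on [16], and the optimal efficient rate remains open. For a fixed input distribution, the guarantee begins after $\tilde O(\gamma^{-4}\Delta^{-1})$ rounds, which is longer than the start-up period in [16].

The algorithm takes $\gamma$ and an upper bound on $\Delta$ as inputs. We do not treat noise in the current labels or halfspaces without a margin. Polylogarithmic factors separate Theorems 1 and 2, and the constants were chosen to simplify the proofs and are too large for practical use.
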